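# PT$\mathrm L^p$ Paths: Polynomial Complexity Exactly for Integer $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial transport $\mathrm L^p$ distances compare two signals through an optimal alignment, which depends on a scale $\beta$ and a mass penalty $\lambda$. We ask how many different alignments occur as these parameters vary. For uniformly sampled time series of length $n$, the worst-case number is polynomial in $n$ if and only if $p$ is an integer. For integer $p$ it is $n^{p+1-o(1)}$ as $\beta$ varies, and $n^{p+2-o(1)}$ as both parameters vary. For every other $p>1$ it is at least $n^{c\log n}$. This superpolynomial bound holds for all $p\ge1$ once the sampling times may be perturbed, however slightly. The number of times a nearest neighbor prediction changes with $\beta$ obeys the same dichotomy. In contrast, the sliced distance needs only $O(n^5)$ alignments per slice, for every $p$ and every sampling.

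## 1 Introduction

A distance between signals usually has parameters that set the price of a deformation, and a classifier built on it is tuned by searching over them. The transport $\mathrm L^p$ ($\mathrm{TL}^p$) distance of Thorpe et al. [1] has a scale $\beta$ that weighs displacement in time against differences in value. The partial version ($\mathrm{PTL}^p$) of Liu et al. [2] adds a penalty $\lambda$ for unmatched samples. Liu et al. identify the limits $\beta\to0$ and $\beta\to\infty$, and they select intermediate parameters by grid search. We study the whole path between the two limits. Its complexity is the number of alignments needed to describe the distance at all parameter values.

**Parametric Alignment and Transport.** For sequence alignment, Gusfield et al. [3] bound the number of regions into which the optimal alignments divide the space of penalties. In continuous optimal transport, Carlier et al. [4] follow the optimal map as the weight of one coordinate varies. For finite point sets, Rote [5] shows that a pattern of $m$ points translated along a line has at most $m(n-m)+1$ optimal least-squares matchings into a set of $n$ points. Angrick et al. [6] compute the optimal partial matchings on the line for all amounts of mass. Buklei [7] varies a concave exponent $p\in(0,1)$ on the line. He places the maximal number of transitions between $\Omega(n\alpha(n))$ and $n^{O(\log n)}$, where $\alpha$ is the inverse Ackermann function. We know of no earlier count for the scale $\beta$.

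**Parametric Shortest Paths and Matchings.** Carstensen [8] constructed graphs with $N$ vertices and affine edge weights whose shortest path changes $N^{\Omega(\log N)}$ times. Mulmuley and Shah [9] achieved this with coefficients of $O(\log^3N)$ bits, and Gajjar and Radhakrishnan [10] did so in planar graphs. These bounds pass to perfect matchings, where the general question concerns planar shadows of the Birkhoff polytope [11]. In those problems each edge weight is chosen freely. On a uniform grid, the coefficient of $1/\beta$ is forced to be $|i-j|^p$, and only the $2n$ signal values are free.

**Signed Sums of Powers.** The Prouhet–Tarry–Escott problem concerns exact cancellation among integer powers [12]. Treeby and Wang [13] and Treeby [14] use Prouhet's blocks, whose length is exponential in the order of cancellation, to obtain small and dense signed sums of non-integer powers. We need exponential accuracy from polynomially many terms of polynomial size.

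**Contributions.** We 1) determine the growth exponent of the path for every integer $p$, 2) prove a superpolynomial lower bound for non-integer $p$, and for all $p$ under perturbed sampling, 3) show that two channels suffice to simulate every parametric assignment problem, 4) prove a polynomial upper bound for the sliced distance, and 5) transfer the dichotomy to nearest neighbor classification. The sharp exponents require a version of the recursion of [9, 10] with nearly as many breakpoints as its largest slope. Our version has coefficients of $O(\log^2N)$ bits, the least possible order.

**General Notations.** A *piece* of a concave piecewise affine function $F$ is an affine function that agrees with $F$ on a nonempty open set. We write $\operatorname{pc}(F)$ for the number of pieces. In one variable, $F$ has $\operatorname{pc}(F)-1$ *breakpoints*. The norm $\|\cdot\|$ is the $\ell^p$ norm. Constants $c_p,C_p>0$ depend only on $p$ and may change from line to line.

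## 2 Background - Partial Transport $\mathrm L^p$ Distances and Their Slices

**Partial Transport $\mathrm L^p$.** Let two $k$-channel signals have samples $(x_i,f_i)$ and $(y_j,g_j)$ in $\mathbb R\times\mathbb R^k$, for $1\le i,j\le n$. Each sample has unit mass. Put $t=1/\beta$. The linear program defining $\mathrm{PTL}^p_{\beta,\lambda}$ has an optimal plan that is a partial matching [2, Theorem 3.1]. Its value is therefore
$$
F(t,\lambda)=\min_M\ \sum_{(i,j)\in M}\big(t|x_i-y_j|^p+\|f_i-g_j\|^p\big)+2\lambda(n-|M|),\tag{1}
$$
where $M$ ranges over partial matchings. For $\lambda=\infty$ we allow only perfect matchings and omit the penalty, which gives $n$ times the $\mathrm{TL}^p_\beta$ cost.

The function $F$ is concave and piecewise affine. The number $\operatorname{pc}(F(\cdot,\lambda))$ is the smallest size of a list of matchings that contains an optimal one for every $\beta$. In particular, ties between matchings do not inflate it.

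**Sliced Partial Transport $\mathrm L^p$.** For a direction $\theta$, project the points $(\beta^{-1/p}x_i,f_i)$ and $(\beta^{-1/p}y_j,g_j)$ onto $\theta$. Then solve the partial matching problem on the line with cost $|u-v|^p$ and penalty $\lambda(\theta)$. The distance $\mathrm{SPTL}^p$ averages this value over $\theta$ [2, 15]. In computations one uses $L$ fixed directions.

## 3 Regularization Paths of Partial Transport $\mathrm L^p$ Distances

We first treat the uniform grid. We then relax the sampling and add a second channel, and finally turn to slicing.

**Uniform Sampling.** Let $\mathcal N_{p,\lambda}(n)$ be the maximum of $\operatorname{pc}(F(\cdot,\lambda))$ over pairs of single-channel signals with $x_i=y_i=i$. Let $\mathcal N_p^*(n)$ be the maximum of $\operatorname{pc}(F)$ over the same pairs, with $F$ regarded as a function on $(0,\infty)^2$.

**Theorem 3.1.** *Let $p\ge1$ and $\lambda\in(0,\infty]$.*

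*(a) If $p$ is an integer, then for all $n\ge2$,*
$$
n^{p+1}e^{-C_p\sqrt{\log n}}\le\mathcal N_{p,\lambda}(n)\le n^{p+1},
\qquad
n^{p+2}e^{-C_p\sqrt{\log n}}\le\mathcal N_p^*(n)\le2n^{p+2}.
$$

*(b) If $p$ is not an integer, then for all $n\ge n_0(p)$,*
$$
\mathcal N_{p,\lambda}(n)\ge n^{(\log_2n)/500}.
$$

The upper bounds follow by counting integer slopes, an argument that goes back to Carstensen [8]. The content of the theorem lies in the lower bounds.

We prove them by drawing a weighted graph with the samples of the two signals. Each edge becomes a chain of samples, and its slope in $t$ becomes an alternating sum of $p$-th powers of time gaps. For integer $p$, short chains produce integer slopes up to $n^{p-o(1)}$, and $n^{1-o(1)}$ copies of the graph fit on the grid. For non-integer $p$, short chains approximate any prescribed slope with exponential accuracy.

**Perturbed Sampling and Multi-Channel Signals.** Call a sampling *$\omega$-uniform* if $x_i=y_i$ and $|x_i-i|\le\omega$ for all $i$. The polynomial bound fails for every $\omega>0$, including in the usual cases $p=1$ and $p=2$.

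**Theorem 3.2.** *Let $p\ge1$, $\lambda\in(0,\infty]$ and $0<\omega<1/2$. For all $n\ge n_0(p)$, there are single-channel signals with an $\omega$-uniform sampling for which*
$$\operatorname{pc}(F(\cdot,\lambda))\ge n^{(\log_2n)/500}.$$

With two channels, the geometric form of the cost gives no advantage over arbitrary costs, up to a polynomial change in size. Let $\mathrm{Sh}(m)$ be the maximal number of pieces of
$$
s\longmapsto\min_{\pi\in S_m}\sum_{i=1}^m\big(a_{i\pi(i)}+s\,\sigma_{i\pi(i)}\big),\qquad s\in\mathbb R,\tag{2}
$$
over real matrices $a,\sigma$. Within a factor of two, this is the shadow complexity of the Birkhoff polytope studied in [11].

**Theorem 3.3.** *Let $p\ge1$, $\lambda\in(0,\infty]$ and $0<\omega<1/2$. For large $n$, the maximum of $\operatorname{pc}(F(\cdot,\lambda))$ over two-channel signals of length $n$ with an $\omega$-uniform sampling lies between $\mathrm{Sh}(\lfloor c_pn^{1/8}\rfloor)$ and $\mathrm{Sh}(2n)$.*

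*Suppose that $p$ is not an integer, and that the entries in (2) are integers of absolute value at most $U$, where $U\ge1$. Then uniformly sampled two-channel signals of length at most $C_pm^8\log^{39}(2mU)$ attain at least as many pieces as (2).*

**Sliced Distances.** After slicing, a polynomial bound holds regardless of the exponent and the sampling.

**Theorem 3.4.** *Let $p\ge1$, and take any two signals with $n$ samples each and any number of channels. Fix $L$ directions and penalties $\lambda(\theta)\in(0,\infty)$. Then the half-line $\beta>0$ splits into at most $22Ln^5$ intervals, on each of which every slice has a fixed optimal matching.*

Theorems 3.1–3.3 are proved in Appendix E, using the constructions of Appendices B–D. Theorem 3.4 is proved in Appendix F.

## 4 Consequences for Parameter Selection

### 4.1 1 Nearest Neighbor Classification

For $t\le t'$ we have $F(t,\lambda)\le F(t',\lambda)\le(t'/t)F(t,\lambda)$. A fine geometric grid in $\beta$ therefore approximates the value of the distance. Predictions, however, depend on comparisons between values, and these can be as complicated as the path itself.

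**Corollary 4.1.** *Fix $p\ge1$ and $\lambda\in(0,\infty]$. Consider a test signal $f$ and two training signals $g,h$, all single-channel and sampled on $\{1,\dots,n\}$. The maximal number of sign changes of*
$$\beta\longmapsto\mathrm{PTL}^p_{\beta,\lambda}(f,g)-\mathrm{PTL}^p_{\beta,\lambda}(f,h)$$
*is $n^{p+1-o(1)}$ if $p$ is an integer, and $n^{\Omega(\log n)}$ otherwise.*

The proof is at the end of Appendix E.

### 4.2 Path Complexity with and without Slicing

Table 1 collects the bounds.

| Distance | Sampling | Exponent | Alignments as $\beta$ varies |
|---|---|---|---|
| $\mathrm{TL}^p$, $\mathrm{PTL}^p$ | uniform | integer $p$ | $n^{p+1-o(1)}$ |
| $\mathrm{TL}^p$, $\mathrm{PTL}^p$ | uniform | non-integer $p$ | $n^{\Omega(\log n)}$ |
| $\mathrm{TL}^p$, $\mathrm{PTL}^p$ | $\omega$-uniform, $\omega>0$ | any $p\ge1$ | $n^{\Omega(\log n)}$ |
| $\mathrm{SPTL}^p$ | arbitrary | any $p\ge1$ | $O(Ln^5)$ |

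*Table 1: Worst-case path complexity for signals of length $n$ and $L$ slices.*

## 5 Conclusion

On a uniform grid, the path of $\mathrm{PTL}^p$ has polynomial worst-case complexity exactly when $p$ is an integer, and the exponent is then $p+1$. This bound depends on exact uniformity of the sampling, whereas the bound for the sliced distance does not. Our examples use finely tuned values and place their breakpoints in narrow ranges of $\beta$, so they make no claim about typical data. We do not prove upper bounds matching Theorems 3.1(b) and 3.2. For two channels and perturbed sampling, Theorem 3.3 shows that this task amounts to the shadow problem for the Birkhoff polytope.

## References

[1] M. Thorpe, S. Park, S. Kolouri, G. K. Rohde, and D. Slepčev. A transportation $L^p$ distance for signal analysis. *J. Math. Imaging Vision*, 59:187–210, 2017.

[2] X. Liu, Y. Bai, H. Tran, Z. Zhu, M. Thorpe, and S. Kolouri. PT$\mathrm L^p$: Partial transport $\mathrm L^p$ distances. arXiv:2307.13571, 2023.

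[3] D. Gusfield, K. Balasubramanian, and D. Naor. Parametric optimization of sequence alignment. *Algorithmica*, 12:312–326, 1994.

[4] G. Carlier, A. Galichon, and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 41:2554–2576, 2010.

[5] G. Rote. Partial least-squares point matching under translations. In *EuroCG*, 2010.

[6] S. Angrick, J. Conradi, M. Csikós, N. Hastrich, D. Mittal, A. Nusser, K. Onak, and S. Raghvendra. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.

[7] G. Buklei. Transitions in optimal matchings with concave costs on the line. arXiv:2611.37875, 2026.

[8] P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

[9] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. System Sci.*, 63:253–267, 2001.

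[10] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019. arXiv:1811.05115.

[11] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. In *Computational Complexity Conference*, 2021.

[12] P. Borwein and C. Ingalls. The Prouhet–Tarry–Escott problem revisited. *Enseign. Math.*, 40:3–27, 1994.

[13] D. Treeby and E. Wang. An extension of the Prouhet–Tarry–Escott problem to nonnegative, noninteger powers. arXiv:2503.19919, 2025.

[14] D. Treeby. Dense signed sums of non-integer powers. arXiv:2606.06544, 2026.

[15] Y. Bai, B. Schmitzer, M. Thorpe, and S. Kolouri. Sliced optimal partial transport. arXiv:2212.08049, 2022.

[16] E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*, 4th edition. Cambridge University Press, 1927.

[17] S. Onn and U. G. Rothblum. Convex combinatorial optimization. *Discrete Comput. Geom.*, 32:549–566, 2004.

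# Appendix

## A Notation

- A *configuration* $\mathcal C$ is a pair of signals with equally many samples. The samples of the first signal are *red* and those of the second are *blue*. Each sample has a *position* in $\mathbb R$ and a *value* in $\mathbb R^k$. Samples of the same color have distinct positions.
- $F_{\mathcal C}(t,\lambda)$ is the function (1), and $F_{\mathcal C}(t):=F_{\mathcal C}(t,\infty)$.
- $\Sigma_p(R,K)$ is the set of sums $\sum_{i=1}^{2R}(-1)^{i+1}h_i^p$ with integers $1\le h_i\le K$. It is symmetric, contains $0$, and increases with $R$ and $K$.
- An edge of the lattice $\mathbb Z^{1+k}$ is *horizontal* if it is parallel to the first axis.
- $P_m:=2^{m(m-1)/2}$.

## B Preliminary Results for Configurations and Sums of Powers

We first record how configurations can be rescaled and combined.

**Lemma B.1.** *Let $T>0$.*

*(i) Translating all positions or all values leaves $F_{\mathcal C}$ unchanged. Multiplying all values by $\rho^{1/p}$, with $\rho>0$, replaces it by $\rho F_{\mathcal C}(t/\rho,\lambda/\rho)$.*

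*(ii) Let $\mathcal C_1,\dots,\mathcal C_r$ have disjoint sets of red positions and disjoint sets of blue positions. After their values are translated sufficiently far apart, their union $\mathcal C$ satisfies $F_{\mathcal C}(t,\lambda)=\sum_iF_{\mathcal C_i}(t,\lambda)$ for all $t\le T$ and $\lambda\in(0,\infty]$.*

*(iii) If $2\lambda>F_{\mathcal C}(T)$, then $F_{\mathcal C}(t,\lambda)=F_{\mathcal C}(t)$ for $t\le T$.*

*Proof.* Part (i) follows from (1). For (ii), make every pair of samples from different configurations cost more than $\sum_iF_{\mathcal C_i}(T)$. This sum bounds the optimal value, and all costs are nonnegative, so an optimal matching uses no such pair. For (iii), every imperfect matching costs at least $2\lambda$. ∎

**Remark B.2.** Choose $T$ beyond all breakpoints. By (iii), and by (i) with small $\rho$, a lower bound on the number of pieces for $\lambda=\infty$ gives the same bound for every $\lambda>0$. It also suffices to use only some of the prescribed sampling positions. Indeed, the unused red and blue positions can be grouped into one-pair configurations, which by (ii) add an affine function on $(0,T]$.

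The next lemma is where non-integrality of $p$ enters the lower bounds. Its first step is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem [12].

**Lemma B.3.** *Let $p>1$ be a non-integer. For every integer $r\ge r_0(p)$, each point of $[-1,1]$ is within $2^{-r}$ of an element of $\Sigma_p(C_pr^9,6r^3)$.*

*Proof.* Put $J=r^3$. Associate with each $S\subseteq\{0,\dots,J-1\}$ the vector $(\sum_{j\in S}j^i)_{0\le i<r}$. There are at most $(J^r+1)^r$ such vectors, which is less than $2^J$ for large $r$. So two subsets have the same vector.

Subtract their generating polynomials and divide by a power of $z$. This gives a polynomial $Q$ of degree less than $J$, with coefficients in $\{0,\pm1\}$, with $Q(0)=\pm1$, and with a zero of order at least $r$ at $1$. Write $Q(z)^2=\sum_{j<2J}c_jz^j$. Then
$$\sum_j|c_j|\le J^2,\qquad \sum_jc_jj^i=0\quad(0\le i<2r).\tag{3}$$
Define
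$$\phi(x)=\Big|\sum_jc_j(x+j)^p\Big|.$$
By (3), $\phi(x)\in\Sigma_p(J^2,6J)$ for all integers $1\le x\le4J$.

The Cauchy–Saalschütz formula [16, §12.21] states that, for $y>0$ and non-integer $p>0$,
$$\Gamma(-p)\,y^p=\int_0^\infty\Big(e^{-ys}-\sum_{0\le i<p}\frac{(-ys)^i}{i!}\Big)s^{-p-1}\,ds.$$
For $2r>p$, the polynomial terms cancel by (3). Hence
$$\phi(x)=\frac1{|\Gamma(-p)|}\int_0^\infty e^{-xs}\,Q(e^{-s})^2\,s^{-p-1}\,ds.\tag{4}$$

For $s\ge2$ we have $1/2\le|Q(e^{-s})|\le3/2$. Thus, for $x=1$ and $x=2$, the part of (4) over $s\ge2$ lies between positive constants depending only on $p$. The part over $s\le2$ at $x=1$ is at most $e^2$ times the same part at $x=2$. Consequently, for some $\Lambda=\Lambda(p)$,
$$1\le\Lambda\phi(2),\qquad\phi(1)\le\Lambda\phi(2).$$
The Cauchy–Schwarz inequality in (4) gives $\phi(x+1)^2\le\phi(x)\phi(x+2)$. So the ratios $\phi(x)/\phi(x+1)$ are nonincreasing, and they are at most $\Lambda$ for all integers $x\ge1$.

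Expand $(4J+j)^p$ in powers of $j$, with Taylor remainder of order $2r$, and use (3). Since $\binom p{2r}$ is bounded in $r$, we obtain for large $r$
$$\phi(4J)\le J^2\Big|\binom p{2r}\Big|(4J)^p\,2^{-2r}\le2^{-r}.$$

Given a number in $[0,1]$, subtract as many copies as possible of $\phi(2)$, then of $\phi(3)$, and so on up to $\phi(4J)$. Each is used at most $\Lambda$ times, and the remainder is less than $2^{-r}$. The sum subtracted belongs to $\Sigma_p(\lceil4\Lambda\rceil J^3,6J)$. Negative numbers follow by symmetry. ∎

## C Relation between $\mathrm{PTL}^p$ and Matchings in Lattice Graphs

We now describe the weighted graphs that can be drawn with signals.

**Definition C.1.** Let $k\in\{1,2\}$. A *layout of size $N$* is a nonempty subgraph $G$ of the lattice $\mathbb Z^{1+k}$ with at most $N$ vertices, all with first coordinate in $[0,N]$. We require that $G$ has a perfect matching, and that all its perfect matchings have the same number of horizontal edges. Horizontal edges have weight zero. Every other edge $e$ has a weight $a_e+\sigma_es$, and $\sigma_e$ is its *slope*. We write $F_G(s)$, $s\in\mathbb R$, for the minimum weight of a perfect matching.

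**Proposition C.2.** *Let $p\ge1$, let $G$ be a layout of size $N$, let $R,K$ be positive integers, and let $0\le\omega<1/2$. Suppose that every slope has the form*
$$\sigma_e=\sum_{i=1}^{2R}(-1)^{i+1}h_{e,i}^p,$$
*where each $h_{e,i}\in[1,K]$ is within $\omega/2$ of an integer. Then there is a $k$-channel configuration $\mathcal C$ with $\operatorname{pc}(F_{\mathcal C}(\cdot))\ge\operatorname{pc}(F_G)$. It has $q\le16NR$ samples of each color, and its $2q$ positions are within $\omega$ of distinct integers in $[0,C_p(NR)^4K]$.*

*Proof.* **Step 1: subdivision.** Put $h_{e,2R+1}=1$ and $S=6R+5$. Dilate $G$ by the factor $S$, and subdivide each edge $e$ into a path $v_0,\dots,v_S$ of unit edges. Call the result $G'$.

The graph $G'$ is an induced subgraph of the lattice. Indeed, suppose that two of its vertices differ by one in a single coordinate. For one of them this coordinate is not divisible by $S$. That vertex is interior to a dilated edge in this direction, and the other vertex is its neighbor on that edge.

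Color the vertices red and blue by the parity of their coordinate sums. Since $S$ is odd, perfect matchings $M$ of $G$ correspond bijectively to those of $G'$. Along the path replacing $e$, one uses the odd-numbered edges if $e\in M$ and the even-numbered edges otherwise. If $G'$ has $2q$ vertices, then $S+1\le2q\le N+3N(S-1)$. Hence $R\le q\le16NR$.

**Step 2: positions.** A *run* is a connected component of the horizontal subgraph of $G$, where isolated vertices count as components. Introduce an integer variable $w_Z$ for each run $Z$, and set $\xi(v)=2w_Z$ on the whole dilated run. For each non-horizontal edge $e$, introduce integer variables $w_{e,1},\dots,w_{e,2R+1}$. Along its path set
$$
\begin{aligned}
\xi(v_{3i-1})&=2w_{e,i},\qquad \xi(v_{3i})=2w_{e,i}+2h_{e,i}&&(1\le i\le2R+1),\\
\xi(v_{3i+1})&=\tfrac12\big(\xi(v_{3i})+\xi(v_{3i+2})\big)&&(0\le i\le2R+1).
\end{aligned}
$$
The edges numbered $3i+1$ and $3i+2$ have equal increments of $\xi$, so they cancel in an alternating sum. For every choice of the variables,
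$$\sum_{j=1}^S(-1)^{j+1}|\xi(v_j)-\xi(v_{j-1})|^p=2^p(\sigma_e+1).\tag{5}$$

Define $\bar\xi$ in the same way, with each $h_{e,i}$ rounded to the nearest integer. Then $\bar\xi$ is integer-valued and $|\xi-\bar\xi|\le\omega$.

If two distinct vertices are not on a common dilated run, their values of $\bar\xi$ are different affine functions of the variables. The linear parts differ except for the pairs $v_{3i-1},v_{3i}$, and there the constant terms differ by at least $2$. The product of all these differences is a nonzero polynomial of degree less than $2q^2$. We can therefore choose the variables in $\{0,\dots,2q^2\}$ so that no difference vanishes. With this choice, $0\le\xi,\bar\xi\le6q^2K$.

Let $D=\kappa q^3K$, where $\kappa>6$ is a large integer depending only on $p$. Give the vertex $v=(v^0,v')\in\mathbb Z\times\mathbb Z^k$ the position $Dv^0+\xi(v)$. The integers $Dv^0+\bar\xi(v)$ are distinct, because $0\le\bar\xi<D$ and vertices on a common dilated run have different $v^0$. They lie in $[0,D(SN+1)]\subseteq[0,C_p(NR)^4K]$.

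**Step 3: values.** Choose $T$ so that all breakpoints of $F_G$ lie in $(-T,T)$. Choose $\varepsilon>0$ with $\varepsilon T\le1/(100q)$ and $\varepsilon|a_e|\le1$ for all $e$.

The function $\psi(\zeta)=(1+\zeta)^p-(1-\zeta)^p$ is continuous and odd, and $\psi(\zeta)\ge2\zeta$ on $[0,1]$. (Buklei [7, §5.3] uses the same perturbation to adjust matching costs on the line.) Since $|\varepsilon a_e-\sigma_e|\le RK^p$, there is $\zeta_e$ with
$$D^p\psi(\zeta_e)=2^p(\varepsilon a_e-\sigma_e),\qquad|\zeta_e|\le RK/D.\tag{6}$$
Give each vertex $v$ the value $Dv'$, with one exception on each non-horizontal path. There, $v_1$ receives the value $D\big(v_1'+\zeta_e(v_1'-v_0')\big)$. This defines $\mathcal C$.

**Step 4: optimal matchings lie in $G'$.** Let $t=1+\varepsilon s$ with $|s|\le T$. After division by $D$, every sample is within $6/(\kappa q)$ of its lattice site in each coordinate.

Since $G'$ is induced, a red and a blue site that are not joined in $G'$ differ by an integer vector of $\ell^1$ norm at least $3$. The $p$-th power of its $\ell^p$ norm is also at least $3$. So for large $\kappa$, every edge of $G'$ costs between $(1-\frac1{4q})D^p$ and $(1+\frac1{4q})D^p$, while every other red–blue pair costs at least $2D^p$.

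A perfect matching of $G'$ thus costs at most $(q+\frac14)D^p$. Any other bijection costs at least $(q+\frac34)D^p$.

**Step 5: the cost.** Consider the matching of $G'$ that corresponds to $M$. Its cost is the cost of all even-numbered edges, which does not depend on $M$, plus $\sum_{e\in M}\Delta_e$. Here $\Delta_e$ is the alternating sum of the costs along the path of $e$.

For horizontal $e$ we have $\Delta_e=tD^p$. For the other edges, (5) and (6) give
$$\Delta_e=2^pt(\sigma_e+1)+D^p\big(1+\psi(\zeta_e)\big)=2^pt+D^p+2^p\varepsilon(a_e+\sigma_es).$$
The number of edges of each kind in $M$ is fixed. Hence $F_{\mathcal C}(1+\varepsilon s)-2^p\varepsilon F_G(s)$ is affine on $[-T,T]$, which proves the proposition. ∎

There are two ways to meet the hypothesis on the slopes for a general layout.

**Corollary C.3.** *Let $G$ be a layout of size $N$ in $\mathbb Z^{1+k}$, and let $\lambda\in(0,\infty]$. There are $k$-channel signals of length $n$ with $\operatorname{pc}(F(\cdot,\lambda))\ge\operatorname{pc}(F_G)$ in each of the following cases.*

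*(i) The sampling is $\omega$-uniform, where $0<\omega<1/2$, $p\ge1$ and $n\ge C_pN^4$.*

*(ii) The sampling is uniform, $p$ is not an integer, all $a_e,\sigma_e$ are integers of absolute value at most $U$ with $U\ge1$, and $n\ge C_pN^4\log^{39}(2NU)$.*

*Proof.* (i) Multiply all weights by a small positive constant. Each slope can then be written as $h^p-h'^p$ with $h,h'\in[1,1+\omega/2]$. Apply Proposition C.2 with $R=1$ and $K=2$, and translate the positions by $1$. Let $x_i$ be the position within $\omega$ of $i$ if there is one, and let $x_i=i$ otherwise. Conclude by Remark B.2.

(ii) Put $V=NU$ and $\delta=1/(2V^2)$. The breakpoints of $F_G$ are fractions whose numerators and denominators have absolute value at most $V$. So they lie in $[-V,V]$ and are at least $2\delta$ apart. The slope drops by at least $1$ at each breakpoint $s_0$, and hence
$$2F_G(s_0)-F_G(s_0-\delta)-F_G(s_0+\delta)\ge\delta.\tag{7}$$

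Take the least $r\ge r_0(p)$ with $2^r>8V^4$. By Lemma B.3, choose $\tilde\sigma_e\in\Sigma_p(C_pr^9,6r^3)$ within $2^{-r}$ of $\sigma_e/U$. Replacing each $\sigma_e$ by $U\tilde\sigma_e$ changes $F_G$ on $[-2V,2V]$ by at most $V^22^{-r}<\delta/4$.

The left side of (7) therefore stays positive. Each of the disjoint intervals $(s_0-\delta,s_0+\delta)$ still contains a breakpoint. Divide all weights by $U$, apply Proposition C.2 with $\omega=0$, translate the positions by $1$, and use Remark B.2. ∎

## D A Planar Layout with Many Breakpoints and Small Slopes

The recursion below uses three copies of the previous level, an idea taken from Mulmuley and Shah [9]; see also [10]. Our weights are chosen so that the largest slope exceeds $P_m$, the guaranteed number of breakpoints, by a factor of only $2^{O(m)}$.

**Proposition D.1.** *For every $m\ge1$, there is a layout $G_m$ in $\mathbb Z^2$ of size $2\cdot12^m$ such that $F_{G_m}$ has at least $P_m$ breakpoints. Its coefficients are integers with $|\sigma_e|\le48^mP_m$ and $|a_e|\le192^mP_m^2$.*

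A *network* is a sequence of columns of vertices, where the vertices of each column are labeled by integer heights. Consecutive columns are joined by an *up stage* or a *down stage*. In an up stage, a walk can *stay* at height $z$ or *move* to height $z+1$, provided that the target vertex exists. In a down stage, the move leads to $z-1$. A walk goes from the first column to the last. Its weight is the sum of its vertex weights and its move weights.

Fix $m$, and set
$$d_l=2^{m-l},\qquad W_l=d_l-1,\qquad b_l=8d_l,$$
$$A_m=1,\qquad E_l=12d_lA_l,\qquad A_{l-1}=2b_lE_l.$$
Note that $W_{l-1}=W_l+d_l$.

For $0\le l\le m$ and $|\eta|\le A_l$, we define a network $H_l(\eta)$ whose weights depend on a parameter $\tau$. Its first and last columns have heights $0,\dots,W_l$.

The network $H_0(\eta)$ is a single column, in which height $z$ has weight $\eta\tau z$. For $l\ge1$, the network $H_l(\eta)$ consists of the following five parts, in order:

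1. a copy of $H_{l-1}(b_l(\eta+E_l))$;
2. a block of $d_l$ up stages, where the move from height $z$ in stage $i$ has weight $E_l(i-\frac12)-\eta(z-i+1)$;
3. a copy of $H_{l-1}(-2b_lE_l)$;
4. a block of $d_l$ down stages, where a move in stage $i$ has weight $E_l(i-\frac12)$;
5. a copy of $H_{l-1}(b_lE_l)$.

The new columns inside the two blocks have heights $0,\dots,W_{l-1}$ and zero vertex weights. Finally, we delete the heights above $W_l$ from the first and last columns. All three arguments of $H_{l-1}$ have absolute value at most $A_{l-1}$, so the definition is consistent.

Choose digits $r_l\in\{0,\dots,d_l\}$ for $1\le l\le m$, and put
$$\tau_m=0,\qquad\tau_{l-1}=(r_l+\tau_l)/b_l.$$
By downward induction, $0\le\tau_l\le1/4$. The *reference pattern* moves in the first $r_l$ stages of each block of level $l$, for every $l$, and stays in all other stages. An *error* of a walk is a stage in which it deviates from this pattern.

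**Lemma D.2.** *Let $\tau=\tau_0$. For all $0\le l\le m$ and $|\eta|\le A_l$, there is a constant $C$ such that the following hold for all $0\le a\le W_l$.*

*(i) The reference pattern defines a walk through $H_l(\eta)$ from height $a$ to height $a$, of weight $C+\eta\tau_la$.*

*(ii) Every walk through $H_l(\eta)$ that starts at height $a$ and makes $e$ errors has weight at least $C+\eta\tau_la+A_le$.*

*Proof.* The case $l=0$ is immediate. For $l\ge1$, write $d,b,E,r$ for $d_l,b_l,E_l,r_l$, and put
$$\rho=b\tau_{l-1}=r+\tau_l\le2d.$$
The reference walk exists by induction, since $a+r\le W_{l-1}$.

Take any walk starting at $a$. Suppose that it enters the three inner networks at heights $a_1=a,a_2,a_3$ and makes $e_1,e_2,e_3$ errors in them. Let $\delta_1,\delta_2$ be its changes of height in the first two. The reference pattern has zero net change, so $|\delta_j|\le e_j$.

Let $I,J\subseteq\{1,\dots,d\}$ be the stages in which the walk moves in parts 2 and 4, and let $u,v$ be its numbers of errors in those parts. Let $z_i$ be its height before stage $i$ of part 2. Then
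$$a_1-2a_2+a_3=\delta_2-\delta_1-|I|-|J|.$$
By induction, the inner networks contribute at least
$$C'+\rho\big(\eta a+E(a_1-2a_2+a_3)\big)+A_{l-1}(e_1+e_2+e_3),$$
where $C'$ is the sum of their constants. The total weight is therefore at least
$$
\begin{aligned}
&C'+\eta\rho a+E\rho(\delta_2-\delta_1)+A_{l-1}(e_1+e_2+e_3)\\
&\quad+E\sum_{i\in I}(i-\tfrac12-\rho)+E\sum_{i\in J}(i-\tfrac12-\rho)-\eta\sum_{i\in I}(z_i-i+1),
\end{aligned}\tag{8}
$$
with equality for the reference walk. For that walk the last sum equals $ar$. This proves (i), with $C=C'+2E\sum_{i=1}^r(i-\frac12-\rho)$.

For (ii), observe that $i-\frac12-\rho\le-\frac12$ when $i\le r$, and $i-\frac12-\rho\ge\frac14$ when $i>r$. So the first two sums in (8) exceed their reference values by at least $u/4$ and $v/4$.

For the last sum, we have
$$z_i-i+1=a+\delta_1-\#\{i'<i:i'\notin I\}.$$
Every pair $i'<i$ with $i'\notin I$ and $i\in I$ contains an error, so there are at most $du$ such pairs. Since $a<d$ and $\big||I|-r\big|\le u$, it follows that
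$$\Big|\sum_{i\in I}(z_i-i+1)-ar\Big|\le2du+de_1.$$

Thus (8) exceeds $C+\eta\tau_la$ by at least
$$\Big(\frac E4-2dA_l\Big)u+\frac E4\,v+\big(A_{l-1}-2dE-dA_l\big)(e_1+e_2+e_3).$$
As $E=12dA_l$ and $A_{l-1}=16dE$, each coefficient is at least $A_l$. ∎

*Proof of Proposition D.1.* Since $W_m=0$, the network $H_m(0)$ has a single source and a single sink. By Lemma D.2, the reference walk of each digit string is the unique lightest walk at the corresponding $\tau_0$. Different strings give different walks. The minimum weight therefore has at least $\prod_{l=1}^m(d_l+1)\ge P_m+1$ pieces as a function of $\tau$.

Put $B_l=b_{l+1}\cdots b_m$. By downward induction, $A_l$ and every argument $\eta$ occurring at level $l$ are integer multiples of $B_l$. Moreover, $B_0=8^mP_m$ and $A_0/B_0=24^mP_m$.

Substitute $\tau=s/B_0$. Each vertex weight becomes an integer multiple of $s$, with coefficient of absolute value at most $W_0A_0/B_0\le48^mP_m$. The move weights are integers of absolute value at most $A_0=192^mP_m^2$. Transfer each vertex weight to the arcs leaving that vertex. The sink has weight zero, so nothing is lost.

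The number $L_l$ of stages satisfies $L_0=0$ and $L_l=3L_{l-1}+2d_l$. Hence $L_m=2(6^m-1)/5$, and the network has at most $12^m$ vertices.

It remains to pass from walks to matchings, which we do by the standard splitting of vertices. Let $o_j=1$ if the $j$-th stage of the network is an up stage, and $o_j=-1$ otherwise. For the vertex $v$ of height $z$ in column $j\in\{0,\dots,L_m\}$, put
$$\hat z=2z-\sum_{i=1}^jo_i,\qquad v^-=(j,\hat z),\qquad v^+=(j+1,\hat z).$$
These lattice points are distinct, because $j+\hat z$ is even. Join $v^-$ to $v^+$ by a horizontal edge. Each arc $u\to v$ changes $\hat z$ by $\pm1$, so $u^+v^-$ is a vertical lattice edge. Give it the weight of the arc. Delete the minus copy of the source and the plus copy of the sink, and call the result $G_m$.

In a perfect matching, an inner vertex either uses its horizontal edge or has exactly one incoming and one outgoing arc. The source and the sink have one arc each. Since the network is acyclic, perfect matchings correspond bijectively to walks, with the same weights. Every walk has $L_m$ arcs, so the number of horizontal edges is constant. Thus $G_m$ is the required layout. ∎

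## E The $\mathrm{PTL}^p$ Path for Integer and Non-Integer $p$

*Proof of Theorem 3.1(a).* The slope of a matching in $t$ is an integer in $[0,n(n-1)^p]$, and its slope in $\lambda$ takes at most $n+1$ values. Distinct pieces of a concave function have distinct gradients. This gives both upper bounds.

For the lower bounds we may assume that $n$ is large. Let $U=48^mP_m$. Subtracting the largest possible $p$-th power from a positive integer removes at least a fraction $2^{-p}$ of it. So for each slope $\sigma_e$ of $G_m$, the integer $|\sigma_e|$ is a sum of at most $C_pm^2$ powers $h^p$ with $1\le h\le U^{1/p}$. Since $(2^p-1)h^p=(2h)^p-h^p$, we get
$$(2^p-1)\sigma_e\in\Sigma_p\big(C_pm^2,\lceil2U^{1/p}\rceil\big).$$

Multiply all weights by $2^p-1$, and apply Proposition C.2 with $\omega=0$. For some $\gamma=\gamma(p)$, this gives a configuration with at least $P_m$ breakpoints, with $q\le2^{\gamma m}$ samples of each color, and with integer positions in $[0,2^{\gamma m}P_m^{1/p}]$.

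Take the largest $m$ with $2^{\gamma m}P_m^{1/p}\le n/2$. Then $m\le C_p\sqrt{\log n}$. Maximality and $P_{m+1}=2^mP_m$ give $P_m\ge n^p2^{-C_pm}$.

Translate the positions by $1,\dots,\lfloor n/2\rfloor$. Each translate meets at most $4q^2$ translates, itself included. So we can select at least $\lfloor n/2\rfloor/(4q^2)$ pairwise disjoint ones. By Lemma B.1(i), we can rescale the values of these copies one at a time so that their finite sets of breakpoints are disjoint.

Combine the copies by Lemma B.1(ii). A sum of concave functions retains every breakpoint of each summand, so the union has at least
$$\frac{\lfloor n/2\rfloor}{4q^2}\,P_m\ge n^{p+1}e^{-C_p\sqrt{\log n}}$$
breakpoints. Remark B.2 now gives the bound on $\mathcal N_{p,\lambda}(n)$.

For $\mathcal N_p^*(n)$, take an extremal configuration $\mathcal C$ for $\lambda=\infty$ on the first $\lfloor n/2\rfloor$ positions. Choose $T$ beyond its breakpoints, and choose $\Lambda>F_{\mathcal C}(T)$. At the $i$-th remaining position, place a red and a blue sample whose pairing costs $\Lambda+i$. By Lemma B.1, the combined value for $t<T$ and $2\lambda>\Lambda$ is
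$$F_{\mathcal C}(t)+\sum_{i=1}^{\lceil n/2\rceil}\min(2\lambda,\Lambda+i).$$
This function has at least $\frac n2\,\mathcal N_{p,\infty}(\lfloor n/2\rfloor)$ pieces. ∎

*Proof of Theorems 3.1(b) and 3.2.* Let $m=\lfloor(\log_2n)/15\rfloor$. The layout $G_m$ has size $2\cdot12^m$ and integer coefficients of absolute value $2^{O(m^2)}$. Since $12^4<2^{15}$, both conditions on $n$ in Corollary C.3 hold for $n\ge n_0(p)$. Finally, $P_m\ge n^{(\log_2n)/500}$ for large $n$. ∎

*Proof of Theorem 3.3.* For $1\le i,j\le m$, take the lattice paths
$$\{(x,2i,0):2\le x\le2m\}\qquad\text{and}\qquad\{(2j,y,1):2\le y\le2m\}$$
in $\mathbb Z^3$, with zero weights. Call them row $i$ and column $j$. Join $(2j,2i,0)$ to $(2j,2i,1)$ by a *rung* of weight $a_{ij}+s\sigma_{ij}$.

In a perfect matching, the $m-1$ vertices of a row with odd $x$ are matched within the row. This leaves exactly one vertex for a rung, and each choice of that vertex extends uniquely along the row. The same holds for columns. So perfect matchings correspond to permutations, and each has $m(m-1)$ horizontal edges.

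We have obtained a layout of size $4m^2$ whose value function is (2). Corollary C.3 gives both lower bounds.

For the upper bound, add $n$ dummy samples of each color. Let a real–dummy pair cost $\lambda$ and a dummy–dummy pair cost $0$. This writes (1) as an instance of (2) of order $2n$. The case $\lambda=\infty$ follows from Lemma B.1(iii). ∎

*Proof of Corollary 4.1.* For integer $p$, the difference of the two distances is affine in $t$ on each of at most $2n^{p+1}$ intervals. This gives the upper bound.

For the lower bounds, let $\mathcal C$ be a configuration on $\{1,\dots,n'\}$, where $n'=\lfloor(n-1)/4\rfloor$, such that $F=F_{\mathcal C}(\cdot)$ has $b$ breakpoints. Let $T$ lie beyond them. By Lemma B.1, there are pairs of signals $(f^1,g^1)$ and $(f^2,g^2)$, on consecutive blocks of lengths $2n'$ and $n-2n'$, whose value functions on $(0,T]$ are
$$F_1(t)=2F(t),\qquad F_2(t)=(1+\delta)F\Big(\frac t{1+\delta}\Big)+(1-\delta)F\Big(\frac t{1-\delta}\Big)+\varepsilon.$$
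Here $\delta\in(0,1)$ and $\varepsilon>0$ are arbitrary. The constant $\varepsilon$ comes from one-pair configurations at the $n-4n'\ge1$ spare positions.

Pick a point of $(0,T)$ inside each of the $b+1$ intervals on which $F$ is affine. For small $\delta$, we have $F_2-F_1=\varepsilon$ at these points. At each breakpoint, concavity makes $F_2-F_1-\varepsilon$ strictly negative, and this quantity does not depend on $\varepsilon$. For small $\varepsilon$, the function $F_2-F_1$ therefore changes sign at least $2b$ times.

Raise the values of $f^2$ and $g^2$ by a large constant, and form the concatenations
$$f=(f^1,f^2),\qquad g=(g^1,f^2),\qquad h=(f^1,g^2).$$
By Lemma B.1(ii), the value functions of $(f,g)$ and $(f,h)$ are $F_1$ and $F_2$ on $(0,T]$. A common rescaling of the values handles finite $\lambda$, as in Remark B.2. Theorem 3.1 completes the proof. ∎

## F The Path of Sliced $\mathrm{PTL}^p$

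We show that only a few exchanges can cause a tie on the line. This is in the spirit of bounds through edge directions [17]. The monotonicity of optimal partial plans that we use is standard [15].

*Proof of Theorem 3.4.* It suffices to treat one slice, since the partitions for different slices can be superimposed. With $s=\beta^{-1/p}$, the projected points $u_i(s)$ and $v_j(s)$ are affine functions of $s$. We prove the bound $22n^5$ for arbitrary affine functions.

**Step 1: general position.** The assertion is preserved under limits in $p$ and in the coefficients. Indeed, along a subsequence the list of matchings is constant and the endpoints of the intervals converge in $[0,\infty]$, and optimality is a closed condition. We may therefore assume that $p>1$ is not an integer, that the $2n$ functions have distinct slopes, and that the $n^2$ zeros of the functions $u_i-v_j$ are distinct.

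Removing the crossing times leaves at most $2n^2$ open intervals. Fix one of them, $J$. All $2n$ points are distinct and keep their order on $J$. Relabel them so that $u_1<\dots<u_n$ and $v_1<\dots<v_n$.

**Step 2: the possible exchanges.** Suppose that two different matchings $M,M'$ are optimal at some $s\in J$. Their average is an optimal plan. By strict convexity of the cost, $M\cup M'$ contains no *crossing*, that is, no edges $(i,j),(i',j')$ with $i<i'$ and $j>j'$.

Apply this to the first and last of any three consecutive edges. It shows that, along a component of $M\triangle M'$, the indices of both colors move monotonically in a common direction. Hence every component is a path. Orient it so that the indices increase.

We claim that the indices of each color are consecutive. Suppose that the path contains $u_i,v_j,u_{i'}$ in succession, and that $i<i''<i'$. An edge at $u_{i''}$ would have to end at $v_j$ to avoid a crossing, but $v_j$ already has degree two. So $u_{i''}$ is unmatched in both matchings. It is strictly closer to $v_j$ than one of $u_i,u_{i'}$, and substituting it improves one of the matchings. This contradiction, and its counterpart with the colors exchanged, proves the claim.

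Next, suppose that the path has at least two edges. By symmetry, let it begin with $u_i,v_j,u_{i+1}$, where $(i,j)\in M$. Then $u_i$ is unmatched in $M'$. Optimality of $M'$ gives $|u_{i+1}-v_j|\le|u_i-v_j|$, so $v_j>u_i$.

In fact $v_j$ is the first point of its color to the right of $u_i$. Otherwise $u_i<v_{j-1}<v_j$, and there are two cases.

- If $v_{j-1}$ is unmatched in $M'$, then adding $(i,j-1)$ improves $M'$. Indeed, $|u_i-v_{j-1}|^p<|u_i-v_j|^p\le2\lambda$, where the last inequality holds because $(i,j)$ belongs to the optimal matching $M$.
- If $v_{j-1}$ is matched in $M'$ to $u_{i'}$, then $i'<i$, since there is no crossing. Substituting $u_i$ for $u_{i'}$ improves $M'$.

A path with at least two edges is thus determined by its first vertex and its length. Including single edges, every component belongs to a list of at most $n^2+(2n)^2=5n^2$ paths that depends only on $J$.

**Step 3: counting ties.** Let a component have edges $e_1,\dots,e_\ell$, where $\ell<2n$. Switching $M$ and $M'$ along it changes their costs by opposite amounts. Both matchings are optimal, so the change is zero:
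$$\sum_{i=1}^{\ell}(-1)^{i+1}\alpha_i|s-s_i|^p-2\lambda\,\mathbf 1_{\{\ell\text{ odd}\}}=0.\tag{9}$$
Here $\alpha_i|s-s_i|^p$ is the cost of $e_i$. The $\alpha_i$ are positive, and the $s_i$ are distinct and lie outside $J$.

For non-integer $a$ and nonzero $c_i$, the function $\sum_{i\le\ell}c_i|s-s_i|^a$ has at most $\ell-1$ zeros in $J$. To see this, divide by $|s-s_\ell|^a$ and differentiate. The result is
$$|s-s_\ell|^{-a-1}\sum_{i<\ell}\pm\,a\,c_i(s_i-s_\ell)\,|s-s_i|^{a-1},$$
with signs that are constant on $J$. Induction on $\ell$ and Rolle's theorem give the bound.

Apply this with $a=p-1$ to the derivative of the left side of (9). It follows that (9) has at most $\ell<2n$ solutions in $J$. Hence the optimal matching is unique at all but at most $10n^3$ points of $J$. By continuity, it is constant between these points and remains optimal at the endpoints. The total number of intervals is at most $2n^2(10n^3+1)\le22n^5$. ∎
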